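# Rescaling Makes ℓ¹-ℓ⁰ Equivalence Verifiable, with a Sharp Exponent Given by Stable Laws

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sharon, Wright and Ma rescale the rows of an encoding matrix $A\in\mathbb R^{m\times n}$ so that ℓ¹ minimization corrects more errors. We ask whether rescaling can always make a good matrix *verifiably* good, and show that it can. If some rescaling corrects $\tau m$ errors, $0<\tau<0.239$, then in polynomial time one finds a rescaling together with a proof that it corrects $m/n^{1/p+o(1)}$ errors. Here $p\in(1,2)$ is the index of the symmetric stable law whose largest $\tau$-fraction of values carries half of its absolute mean. The exponent is exact for the linear programming certificate of Juditsky and Nemirovski. Without rescaling, even telling $\tau m$ correctable errors from $m^{\varepsilon}$ is NP-hard under randomized reductions.**

## I. Introduction

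For many matrices $A\in\mathbb R^{m\times n}$, minimizing $\|y-Ax\|_1$ recovers $x$ although a constant fraction of the entries of $y$ is corrupted [1]. Let $T^*(A)$ be the number of errors that can always be corrected in this way. Sharon, Wright and Ma [2] study two problems about a given matrix:

1) *Verification:* Determine $T^*(A)$.
2) *Rescaling:* Find a positive diagonal matrix $D$ that maximizes $T^*(DA)$.

They solve both in exponential time. Computing the underlying null space constant was later shown to be NP-hard [3].

Efficiently checkable sufficient conditions were proposed by Juditsky and Nemirovski [4] and by d'Aspremont and El Ghaoui [5], and [4, §4.4] also proposes choosing $D$ by such a condition. Little is known about how much these conditions are guaranteed to certify. Under the restricted isometry property of order $s$, the condition of [4] certifies on the order of $\sqrt s$ errors, but that property is strictly stronger than ℓ¹-ℓ⁰ equivalence [6]. For rows in general position, Forster's rescaling [7] certifies about $m/2n$ errors, which is only a constant when $n$ is proportional to $m$. We know of no result that obtains a better power of $n$ from equivalence alone.

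This suggests joining the two problems. *If all we know is that some rescaling of $A$ corrects a fraction $\tau$ of errors, how many errors can an efficiently computed rescaling be proved to correct?*

*Contributions of this paper:* We define an index $p(\tau)\in(1,2)$ through stable laws and show that the worst-case answer, for the certificate of [4], is

$$m\,n^{-1/p(\tau)+o(1)}\qquad(n\to\infty,\ m/n\to\infty).$$

The lower bound holds for all $m>n$, so at constant rate it replaces a constant by a power of $m$. It rests on a structure theorem. If $T^*(A)\ge\tau m$ and $1<p<p(\tau)$, then shrinking a small fraction of the rows makes the normalized $\ell^1$ and $\ell^p$ norms equivalent on the column span. This can fail for every $p>p(\tau)$. We also show that the rescaling step is needed by any efficient verifier, unless NP ⊆ BPP.

Our tools come from Banach space theory. Rosenthal [8] proved that a reflexive subspace of $L^1$ lies in some $L^p$, $p>1$, after a change of density, and the link with stable variables is due to that work and to [9], [10]. Our structure theorem is a sharp quantitative statement of this kind. Its new ingredient is Proposition 3, which determines $p$ from $T^*(A)/m$. We combine it with Maurey's factorization argument [9] and Lewis's basis [11]. The matching examples modify the embeddings of Johnson and Schechtman [12] and Pisier [13]. For kernels of random sparse matrices, a related $\ell^p$ property was proved in [14] using their graph structure.

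*Organization of this paper:* §II defines the thresholds and the index $p(\tau)$. §III proves the structure theorem and the guarantee for the algorithm. §IV shows that the exponent is sharp and that rescaling is necessary. §V lists what remains open.

## II. Exact and verifiable ℓ¹-ℓ⁰ equivalence

### A. The exact threshold

Throughout, $A$ has rank $n<m$, with rows $A_{i*}$ and columns $A_{*j}$. A *rescaling* is a diagonal matrix with positive diagonal entries. For real $s\ge0$ put

$$\|y\|_{(s)}\doteq\max\Big\{\sum_i u_i|y_i| \;:\; 0\le u_i\le1,\ \sum_i u_i\le s\Big\}.$$

For integer $s$ this is the sum of the $s$ largest magnitudes. It is concave and nondecreasing in $s$, and it is a seminorm in $y$ bounded by $\|y\|_1$. It is known (see [2], or [4, Corollary 1]) that for integer $T$,

$$T^*(A)\ge T\iff \|y\|_{(T)}<\tfrac12\|y\|_1\quad\forall y\in\operatorname{span}(A)\setminus0. \tag{1}$$

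Deleting or shrinking a set $R$ of at most $T^*(A)$ rows lowers $T^*$ by at most $|R|$. Indeed, if $|J|\le T^*(A)-|R|$, then by (1) the entries outside $J\cup R$ outweigh those inside, and they are unchanged.

We write $T^{\rm opt}(A)\doteq\max_D T^*(DA)$ for the optimum sought in [2].

### B. A verifiable threshold

*Definition 1 ([4]):* $T_{\rm LP}(A)$ is the largest integer $s$ for which some $H\in\mathbb R^{m\times m}$ satisfies

$$HA=A,\qquad \|H_{*k}\|_{(s)}<\tfrac12\quad\forall k. \tag{2}$$

We put $T_{\rm LP}^{\rm opt}(A)\doteq\max_D T_{\rm LP}(DA)$.

For nonzero $y\in\operatorname{span}(A)$, (2) gives $\|y\|_{(s)}=\|Hy\|_{(s)}<\frac12\|y\|_1$. Thus $H$ is a proof that $T^*(A)\ge s$. Moreover,

$$\|y\|_\infty\le\gamma\|y\|_1\ \ \forall y\in\operatorname{span}(A)\quad\Longrightarrow\quad T_{\rm LP}(A)\ge\frac1{2\gamma}-1. \tag{3}$$

To see this, extend each coordinate functional on $\operatorname{span}(A)$, by the Hahn–Banach theorem, to a row vector with entries in $[-\gamma,\gamma]$, and let these rows form $H$.

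### C. Stable laws

For $1<p\le2$ let $X=X^{(p)}$ have characteristic function $e^{-|u|^p}$. We use the following standard facts [15].

- $X$ has a positive density.
- For independent copies $X_j$, the sum $\sum_j c_jX_j$ has the law of $\|c\|_pX$.
- $\mu_p\doteq\mathbb E|X|=\frac2\pi\Gamma(1-\frac1p)$. In particular $\mu_p\ge\frac{p}{2(p-1)}\ge1$.

The truncation inequality for characteristic functions gives

$$\mathbb P(|X|>t)\le\frac t2\int_{-2/t}^{2/t}|u|^p\,du\le3t^{-p}. \tag{4}$$

For $0<\tau<1$ define

$$L_p(\tau)\doteq\mu_p^{-1}\max\{\mathbb E\,u|X| \;:\; 0\le u\le1,\ \mathbb Eu\le\tau\}, \tag{5}$$

where $u$ ranges over random variables. The unique maximizer is the indicator of $|X|>t$, where $\mathbb P(|X|>t)=\tau$. The function $L_p$ increases continuously and strictly from 0 to 1. Define $\tau_p$ by

$$L_p(\tau_p)=\tfrac12 .$$

The Gaussian value $\tau_2=0.2390\ldots$ is the constant found in [16], [17].

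*Proposition 2:* The map $p\mapsto\tau_p$ is an increasing bijection from $(1,2]$ onto $(0,\tau_2]$.

*Proof:* For $q<p$ one can write $X^{(q)}=\xi X^{(p)}$, with $\xi>0$ nonconstant and independent of $X^{(p)}$ [15, §1.3]. The maximizer in (5) for $X^{(p)}$ is admissible for $X^{(q)}$, and by independence it yields the value $L_p(\tau)$ there. It is not the maximizer for $X^{(q)}$. Hence $L_q(\tau)>L_p(\tau)$, and $\tau_q<\tau_p$.

The law and the mean of $|X|$ are continuous in $p$. Therefore so are its quantile function, as an element of $L^1(0,1)$, and the number $\tau_p$. Finally, fix $\tau$ and let $p\downarrow1$. Then $t$ stays bounded by (4), so $1-L_p(\tau)\le t/\mu_p\to0$. Thus $\tau_p\to0$. ■

We denote the inverse map by $p(\tau)$.

## III. Algorithm for computing a verifiable rescaling

In this section we fix $1<p<2$ and $\tau_p<\tau<1$, and put

$$\delta\doteq L_p(\tau)-\tfrac12\in(0,\tfrac12),\qquad K\doteq\frac{25}{\delta^{3/2}\sqrt{2-p}}.$$

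The idea is to test (1) on a stable combination of codewords. Each entry of such a combination is itself stable, so on average a fraction $\tau$ of the entries carries more than half of the mass. This is compatible with (1) only if the fluctuations of the combination are comparable to its mean size.

*Proposition 3:* If $T^*(A)\ge\tau m$, then all $y^1,\dots,y^N\in\operatorname{span}(A)$ satisfy

$$\sum_{i=1}^m\Big(\sum_j|y^j_i|^p\Big)^{1/p}\le K\Big(\sum_j\|y^j\|_1^p\Big)^{1/p}. \tag{6}$$

*Proof:* Let $b_j=\|y^j\|_1$. We may assume that $b_j>0$ and $\sum_jb_j^p=1$. Put

$$\sigma_i=\Big(\sum_j|y_i^j|^p\Big)^{1/p},\qquad v=\sum_jX_jy^j,$$

with independent copies $X_j$ of $X$. Then $v_i$ has the law of $\sigma_iX$, so $Q\doteq\mathbb E\|v\|_1=\mu_p\sum_i\sigma_i$.

Choose $t$ with $\mathbb P(|X|>t)=\tau$, and let $J=\{i:|v_i|>t\sigma_i\}$. Summing over the coordinates gives

$$\mathbb E|J|\le\tau m,\qquad \mathbb E\sum_{i\in J}|v_i|=(\tfrac12+\delta)Q .$$

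The function $f(s)=\mathbb E\|v\|_{(s)}$ is continuous, concave and nondecreasing, with $f(0)=0$ and $f(m)=Q$. By Jensen's inequality and (1),

$$\mathbb Ef(|J|)\le f(\tau m)\le Q/2.$$

Since $\sum_{i\in J}|v_i|\le\|v\|_{(|J|)}$, it follows that

$$\delta Q\le\mathbb E\sup_{0\le s\le m}\big(\|v\|_{(s)}-f(s)\big).$$

Let $\nu=\lceil2/\delta\rceil\le5/(2\delta)$, and choose $0=s_0<\dots<s_\nu=m$ with $f(s_l)=lQ/\nu$. Rounding $s$ up to the next $s_l$ does not decrease $\|v\|_{(s)}$, and it increases $f$ by at most $\delta Q/2$. Therefore

$$\frac{\delta Q}2\le\mathbb E\max_{1\le l\le\nu}\big(\|v\|_{(s_l)}-\mathbb E\|v\|_{(s_l)}\big). \tag{7}$$

We now bound the right side. Let $X_j'$ be $X_j$ clipped to the interval $[-1/b_j,1/b_j]$, and let $v'=\sum_jX_j'y^j$. By (4),

$$\mathbb E\|v-v'\|_1\le\sum_jb_j\int_{1/b_j}^\infty3u^{-p}\,du=\frac3{p-1}.$$

The quantity $\|v'\|_{(s)}$ is $b_j$-Lipschitz in $X_j'$. The Efron–Stein inequality and (4) give

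$$\operatorname{Var}\|v'\|_{(s)}\le\sum_jb_j^2\,\mathbb E(X_j')^2\le\sum_jb_j^2\int_0^{1/b_j}6u^{1-p}\,du=\frac6{2-p}.$$

Replace $v$ by $v'$ in both places in (7), and bound the maximum by the root of the sum of squares. This yields

$$\frac{\delta Q}2\le\frac6{p-1}+\sqrt{\frac{6\nu}{2-p}}.$$

Divide by $\delta\mu_p/2$ and use $\delta(2-p)\le\frac12$:

$$\sum_i\sigma_i\le\frac2\delta\Big(12+\sqrt{\frac{15}{\delta(2-p)}}\Big)\le K. \qquad ■$$

Inequality (6) lets us find a few rows that account for all large entries of all codewords.

*Theorem 4:* Let $T^*(A)\ge\tau m$ and $0<r\le\tau m$. There is a rescaling $D$ that shrinks fewer than $r$ rows and leaves the others unchanged, such that every $z\in\operatorname{span}(DA)$ satisfies

$$\|z\|_p\le4K\,r^{1/p-1}\|z\|_1,\qquad \|z\|_\infty\le4K\,\frac{n^{1/p}}{r}\,\|z\|_1. \tag{8}$$

In particular, $T^*(DA)\ge T^*(A)-r$.

*Proof:* Zero rows are left unchanged and are omitted from the sums below.

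We first run Maurey's argument [9]. Let $y^1,\dots,y^N$ be the vertices of the polytope $\{y\in\operatorname{span}(A):\|y\|_1\le1\}$. Choose a probability vector $\lambda$ that maximizes

$$\Phi=\sum_i\sigma_i,\qquad\sigma_i=\Big(\sum_j\lambda_j|y_i^j|^p\Big)^{1/p}.$$

Applying (6) to the vectors $\lambda_j^{1/p}y^j$ gives $\Phi\le K$. By maximality, for every $j$ and $0<\epsilon<1$,

$$\sum_i\big((1-\epsilon)\sigma_i^p+\epsilon|y_i^j|^p\big)^{1/p}\le\Phi .$$

If $\sigma_i=0\ne y_i^j$, the $i$-th term would grow like $\epsilon^{1/p}$, while the others lose only $O(\epsilon)$. So all $\sigma_i$ are positive. Differentiating at $\epsilon=0$ gives $\sum_i\sigma_i^{1-p}|y_i^j|^p\le\Phi$. Put $h_i=\sigma_i/\Phi$, so that $\sum_ih_i=1$. By convexity and homogeneity,

$$\sum_ih_i^{1-p}|y_i|^p\le K^p\|y\|_1^p\qquad\forall y\in\operatorname{span}(A). \tag{9}$$

Next we use Lewis's theorem [11]: every $n$-dimensional subspace of $\mathbb R^m$ is the column span of a matrix $Z\in\mathbb R^{m\times n}$ with

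$$\sum_i\|Z_{i*}\|_2^{p-2}Z_{i*}^TZ_{i*}=I_n.$$

Taking traces shows that the numbers $w_i=\|Z_{i*}\|_2^p$ sum to $n$. If $z=Zx$ and $\|x\|_2=1$, then $|z_i|\le\|Z_{i*}\|_2$. Since $p<2$, this gives $\|z\|_p^p\ge\sum_i\|Z_{i*}\|_2^{p-2}z_i^2=1$. Hence $|z_i|^p\le w_i\|z\|_p^p$ on the whole subspace.

Apply this to the subspace of vectors $(h_i^{1/p-1}y_i)_i$ with $y\in\operatorname{span}(A)$. By (9),

$$|y_i|\le K\,h_i^{1-1/p}w_i^{1/p}\|y\|_1. \tag{10}$$

Now put

$$g_i=\tfrac12(h_i+w_i/n),\qquad D_{ii}=\min\{1,\,1/(rg_i)\}.$$

Since $\sum_ig_i=1$, fewer than $r$ rows are shrunk. By (1), these rows carry at most half of $\|y\|_1$, so $\|y\|_1\le2\|Dy\|_1$. We have $D_{ii}^p\le D_{ii}^{p-1}\le(rh_i/2)^{1-p}$, so (9) gives

$$\|Dy\|_p\le K(2/r)^{1-1/p}\|y\|_1 .$$

We also have $h_i^{1-1/p}w_i^{1/p}\le2n^{1/p}g_i$, so (10) gives $\|Dy\|_\infty\le2Kn^{1/p}r^{-1}\|y\|_1$. Both parts of (8) follow. ■

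For $r$ proportional to $m$, the first inequality in (8) reverses Hölder's inequality up to a constant. Such a reversal implies that a constant fraction of errors is corrected, as observed for $p=2$ in [18]. Theorem 4 is a converse.

The proof of Theorem 4 involves exponentially many vertices, and it starts from a matrix that is already well scaled. The algorithm needs only the *existence* of $D$, because the search for a certifiable rescaling is a linear program (cf. [4, §4.4]).

---

**Algorithm 1** Computing a rescaling and its certificate

**Input:** $A\in\mathbb Q^{m\times n}$.

1: For $s=0,1,\dots,m$, test whether some $d\in\mathbb R^m$ and $U\in\mathbb R^{m\times m}$ satisfy

$$UA=\operatorname{diag}(d)A,\qquad2\|U_{*k}\|_{(s)}\le d_k-1\quad\forall k. \tag{11}$$

2: Take the largest feasible $s$ and a solution $(d,U)$ for it.

**Output:** $s$, $D=\operatorname{diag}(d)$, and $H=UD^{-1}$.

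---

*Theorem 5:* Algorithm 1 runs in polynomial time. It returns $s=T^{\rm opt}_{\rm LP}(A)$ and a certificate $H$ for $T^*(DA)\ge s$. Every real matrix $A$ with $T^{\rm opt}(A)\ge\tau m$ satisfies

$$T^{\rm opt}_{\rm LP}(A)\ \ge\ \frac{\tau m}{8K\,n^{1/p}}-1. \tag{12}$$

*Proof:* By linear programming duality,

$$\|u\|_{(s)}=\min_{q\ge0}\Big(sq+\sum_i\max\{|u_i|-q,0\}\Big).$$

So (11) is a linear program with $O(m^2)$ variables and constraints. Under the substitution $U=HD$, condition (2) for $DA$ becomes $UA=DA$ and $2\|U_{*k}\|_{(s)}<d_k$. This system is homogeneous in $(d,U)$, so it is solvable exactly when (11) is.

For (12), choose $D_0$ with $T^*(D_0A)\ge\tau m$. Apply Theorem 4 to $D_0A$ with $r=\tau m$, and then use (3). ■

*Example 6:* Numerically, $\tau_{3/2}\approx0.12$. So if some unknown rescaling of $A$ corrects $m/8$ errors, Algorithm 1 finds one that provably corrects on the order of $m/n^{2/3}$ errors or more. This is at least of order $m^{1/3}$.

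## IV. Limits of verification with and without rescaling

Both results of this section need matrices whose codewords all resemble samples of a stable law. We use Pisier's construction [13]. We repeat its analysis because we need to control $\|\cdot\|_{(s)}$ as well as $\|\cdot\|_1$.

*Proposition 7:* Let $1<p<2$ and $0<\theta,\eta<1$. There is a constant $C=C(p,\eta)$ such that, for $m\ge Cn$, a random matrix $G\in\mathbb R^{m\times n}$ satisfies with probability at least $0.9$

$$\big|\,\|Gx\|_1-\|x\|_p\big|\le\eta\|x\|_p,\qquad\|Gx\|_{(\theta m)}\le(L_p(\theta)+\eta)\|x\|_p\qquad\forall x. \tag{13}$$

For fixed rational $p$, the matrix can be taken rational and sampled in polynomial time.

*Proof:* Put $\zeta=\eta/6$, and let $C_p$ denote constants that depend only on $p$. We use the LePage representation [15, §1.4]. If $\Gamma_1<\Gamma_2<\cdots$ are the points of a Poisson process of rate one and the $\epsilon_l$ are independent random signs, then $\sum_l\epsilon_l\Gamma_l^{-1/p}$ has the law of $c_pX$ for a constant $c_p>0$.

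Let the $\xi_{jl}$ be independent uniformly random vertices of the ℓ¹-ball in $\mathbb R^m$, and let $(\Gamma_{jl})_l$ be independent Poisson processes. With $\kappa=m^{1/p-1}/(c_p\mu_p)$ and $N=\lceil m^{p/(2-p)}\rceil$, define

$$G_{*j}=\kappa\sum_{l=1}^Nl^{-1/p}\xi_{jl},\qquad\tilde G_{*j}=\kappa\sum_{l=1}^\infty\Gamma_{jl}^{-1/p}\xi_{jl}.$$

Fix $x$ with $\|x\|_p=1$. Sorting the points $\Gamma_{jl}$ by the coordinate on which $\xi_{jl}$ is supported gives independent Poisson processes of rate $1/m$. Hence the entries of $\tilde G$ are independent copies of $X/(m\mu_p)$, and so are the entries of $\tilde Gx$. Therefore

$$\mathbb E\|\tilde Gx\|_1=1,\qquad\mathbb E\|\tilde Gx\|_{(\theta m)}\le L_p(\theta).$$

The inequality is (5) applied to a uniformly random coordinate.

The numbers $\mathbb E|\Gamma_l^{-1/p}-l^{-1/p}|$ are finite and $O(l^{-1/2-1/p})$, hence summable. Thus

$$\mathbb E\|G_{*j}-\tilde G_{*j}\|_1\le\kappa\sum_l\mathbb E|\Gamma_l^{-1/p}-l^{-1/p}|+\kappa\Big(m\sum_{l>N}l^{-2/p}\Big)^{1/2}\le C_p\kappa .$$

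Since $\|x\|_1\le n^{1-1/p}$, we get $\mathbb E\|(G-\tilde G)x\|_1\le C_p(n/m)^{1-1/p}$. This is at most $\zeta$ when $C$ is large.

Let $F$ be either $\|Gx\|_1$ or $\|Gx\|_{(\theta m)}$. Revealing the $\xi_{jl}$ one at a time writes $F-\mathbb EF$ as a sum of martingale differences, bounded by $2\kappa|x_j|l^{-1/p}$. At most $u^{-p}$ pairs $(j,l)$ have $|x_j|l^{-1/p}\ge u$. So the $i$-th largest of these bounds is at most $2\kappa i^{-1/p}$.

For a small constant $a=a(p,\eta)$ and $m\ge1/a$, the $\lceil am\rceil$ largest bounds sum to at most $C_pa^{1-1/p}\le\zeta$. The squares of the other bounds sum to at most $C_pa^{1-2/p}/m$. Azuma's inequality, applied to those other differences, gives

$$\mathbb P(|F-\mathbb EF|>2\zeta)\le2e^{-cm},\qquad c=c(p,\eta)>0 .$$

Take a $\zeta$-net of the unit $\ell^p$-sphere with at most $(3/\zeta)^n$ points. When $C$ is large, with probability at least $0.9$ both estimates in (13) hold on the net with error $3\zeta$. In that case $\|G\|_{p\to1}\le(1+3\zeta)/(1-\zeta)\le2$, so they hold on the whole sphere with error $5\zeta$. The remaining margin $\zeta$ allows the entries to be rounded to $O(\log m)$ bits. ■

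We now modify $G$ so that no rescaling has a certificate much better than (12).

*Theorem 8:* Let $1<p<2$ and $0<\tau<\tau_p$. There is a constant $C=C(p,\tau)$ such that, whenever $m\ge Cn$, some $A\in\mathbb R^{m\times n}$ satisfies

$$T^*(A)\ge\tau m,\qquad T^{\rm opt}_{\rm LP}(A)\le C\,m/n^{1/p}.$$

*Proof:* Choose $\theta\in(\tau,\tau_p)$ and $\eta>0$ with

$$L_p(\theta)+3\eta<\tfrac12,\qquad\tau+2\eta\le\theta . \tag{14}$$

Let $m'=m+\lceil\eta m\rceil\le2m$, and let $G\in\mathbb R^{m'\times n}$ satisfy (13). Select one entry in each row, using each column at most $2m'/n$ times. Increase the magnitude of each selected entry by $b=\eta n^{1/p}/(2m')$, and call the result $G'$. Then

$$\|(G'-G)x\|_1\le\eta\, n^{1/p-1}\|x\|_1\le\eta\|x\|_p .$$

So $G'$ satisfies (13) with $2\eta$ in place of $\eta$. By (14) and (1), $T^*(G')\ge\lfloor\theta m'\rfloor$. Also, every column of $G'$ has ℓ¹-norm at most 2.

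Let $a_i\ge b$ be the largest magnitude in row $i$ of $G'$, attained in column $j(i)$. Put $c_k=\sum_i|G'_{k,j(i)}|$. The bound on the columns gives $\sum_kc_k\le2m'$. Obtain $A$ by deleting the $\lceil\eta m\rceil$ rows with the largest $c_k$. The remaining rows have $c_k\le4/\eta$, and for large $C$,

$$T^*(A)\ge(\theta-\eta)m-2\ge\tau m .$$

Suppose that (11) has a solution with $s\ge4/(\eta b)$. The entry $(i,j(i))$ of the equation $UA=\operatorname{diag}(d)A$ gives

$$d_ia_i\le\sum_k|U_{ik}|\,|A_{k,j(i)}| .$$

For each $k$, the numbers $|A_{k,j(i)}|/a_k$ lie in $[0,1]$, and their sum over $i$ is at most $c_k/b\le s$. Summing over $i$ therefore gives

$$\sum_id_ia_i\le\sum_ka_k\|U_{*k}\|_{(s)}<\frac12\sum_kd_ka_k,$$

which is impossible. Hence $T^{\rm opt}_{\rm LP}(A)<4/(\eta b)\le16\,\eta^{-2}m/n^{1/p}$. ■

*Corollary 9:* Fix $0<\tau<\tau_2$. As $n\to\infty$ and $m/n\to\infty$,

$$\min\big\{T_{\rm LP}^{\rm opt}(A)\;:\;A\in\mathbb R^{m\times n},\ T^{\rm opt}(A)\ge\tau m\big\}=m\,n^{-1/p(\tau)+o(1)} .$$

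*Proof:* By Proposition 2, Theorem 5 applies to every $p\in(1,p(\tau))$, and Theorem 8 applies to every $p\in(p(\tau),2)$. ■

The range of exponents in Theorem 4 is sharp as well, apart from the endpoint. Suppose that, for some $q>p(\tau)$, every matrix with $T^*(A)\ge\tau m$ had a rescaling with $\|z\|_q=O(m^{1/q-1})\|z\|_1$ on its span. By (3), $T_{\rm LP}^{\rm opt}(A)$ would be at least of order $m^{1-1/q}$. This contradicts Theorem 8 with $p(\tau)<p<\min\{q,2\}$ and $n=\lfloor m/C\rfloor$.

Finally, we show that Theorem 5 has no analogue for the unrescaled matrix, whatever certificate is used. The reason is that a few heavy rows can encode a hard problem. We use a theorem of Bhaskara and Vijayaraghavan [19]: for fixed $1<p<2$, it is NP-hard to approximate $\|F\|_{p\to p}=\max_{x\ne0}\|Fx\|_p/\|x\|_p$ within any constant factor.

*Theorem 10:* Fix $0<\tau<\tau_2$ and $0<\varepsilon<1$. Unless NP ⊆ BPP, no randomized polynomial-time algorithm distinguishes $T^*(A)\ge\tau m$ from $T^*(A)\le m^\varepsilon$. This remains true when $n$ is proportional to $m$.

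*Proof:* Choose a rational $p<2$ with $\tau<\tau_p$. Take $\theta,\eta$ as in (14) and $C$ as in Proposition 7. A procedure that distinguishes $\|F\|_{p\to p}\le\eta/2$ from $\|F\|_{p\to p}\ge2$ gives a constant-factor approximation when run on multiples of $F$. So it suffices to reduce this gap problem to ours.

By padding with zeros, assume that $F$ is $n_0\times n_0$ with $n_0$ large. Put

$$m_0=\lceil Cn_0\rceil,\qquad m=\lceil m_0^{1/\varepsilon}\rceil,\qquad n=\lfloor(m-m_0)/C\rfloor\ge n_0 .$$

Sample $G_0\in\mathbb R^{m_0\times n_0}$ and $G\in\mathbb R^{(m-m_0)\times n}$ by Proposition 7. Both satisfy (13) with probability at least $0.8$, and we assume that they do. Let $P$ keep the first $n_0$ coordinates of a vector in $\mathbb R^n$, and set

$$A=\begin{bmatrix}G_0FP\\ G\end{bmatrix}.$$

If $\|F\|_{p\to p}\le\eta/2$, then the first block of $Ax$ has ℓ¹-norm at most $\eta\|x\|_p$. Hence, for $x\neq0$,

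$$\|Ax\|_{(\theta(m-m_0))}\le(L_p(\theta)+2\eta)\|x\|_p<\tfrac12(1-\eta)\|x\|_p\le\tfrac12\|Ax\|_1 .$$

So $T^*(A)\ge\lfloor\theta(m-m_0)\rfloor\ge\tau m$.

If $\|F\|_{p\to p}\ge2$, choose $x$ with $\|x\|_p=1$ and $\|FPx\|_p\ge2$. The first $m_0$ entries of $Ax$ have mass at least $2(1-\eta)$, and the others have mass at most $1+\eta$. Since $\eta<1/6$, the first mass is larger, and (1) gives $T^*(A)<m_0\le m^\varepsilon$. ■

## V. Discussions

In [2], rescaling serves to increase the number of correctable errors. Theorems 5 and 10 show that it has a second use. At constant rate, and unless NP ⊆ BPP, no fixed power of $m$ can be efficiently certified for all good matrices as given. After an efficiently computed rescaling, a fixed power always can be.

Three limitations remain. First, the constant $K$ is large, so the guarantee is informative only at sizes far beyond those treated exactly in [2]. Second, the upper and lower exponents meet only as $m/n\to\infty$, and we have not determined the exact exponent at a fixed rate. Third, Corollary 9 is sharp for the certificate (2), but it does not rule out stronger efficient certificates. We do not know whether another polynomial-time method, such as the semidefinite relaxation of [5], can certify on the order of $m/\sqrt n$ errors after rescaling for every fixed $\tau>0$.
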